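\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Etrain}{\widehat{\mathbb E}_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Info}{\mathcal I}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The Bandwidth of Backward Coupling:\\
A Sharp Communication Law for a Memory-Bounded Layer\\
in a Gated Deep Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
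Backward coupling lets a lower layer learn from a few scores per example, supplied by the layers above. We determine, up to absolute constants, how much of this feedback is needed in a gated deep staircase: a linear layer with $d$ inputs and $r$ outputs, followed by $L$ gated layers with $N$ keys each. The first layer reads $n$ fresh examples once. It may follow any learning rule with $S$ bits of memory, where $d\le S\le N^{1/4}$, while the upper network knows its own weights and is unrestricted. If $K$ bits travel backward and $F$ bits forward, the error is at least that of learning each row $j$ of the cross-layer operator from $\min\{n,K_j+F/d\}$ examples, for the best allocation with $\sum_jK_j\le K$. An elementary rule attains this error, provided it can store one counter per weight and forward the gate inputs. We prove the lower bound at every depth when $K\ge n\ge S$. For polynomially weak signals we prove it for every $K$, as long as $n\le N^{\lfloor\sqrt L/4\rfloor}$, and this range is optimal up to the constant in the exponent. Within it, additional data cannot replace communication between layers. When the forward channel is narrow and the rows have equal strength, a broadcast error signal of constant precision loses a factor of order $r$ in sample size. When the squared row strengths decay as $j^{-\mu}$, a fixed number of scores per example is optimal up to an explicit sample size, after which the exponent of the learning curve falls from $(\mu-1)/\mu$ to $(\mu-1)/(\mu+1)$. The bounds are information-theoretic and use no hardness assumption.
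\end{abstract}

\section{Introduction}
\label{sec:introduction}

For every training example, backpropagation sends a vector of sensitivities from each layer to the one below \citep{rumelhart1986}. Many alternatives send less. They train layers with local losses \citep{belilovsky2020}, broadcast only the output error \citep{nokland2016}, or learn to predict the backward signal locally \citep{jaderberg2017}. When such a method falls behind, it is hard to tell whether the rule was poorly designed or the missing information was indispensable. We therefore ask:
\begin{center}
\emph{How much must the upper layers tell a lower layer\\ for it to learn as well as under joint training?}
\end{center}

Our starting point is the backward-coupling theory of \citet{dandi2026b}, which extends the layer-wise method Neural LoFi \citep{dandi2026a}. There, joint training acts through a cross-layer operator $\Etrain[y\,\mathbf g\,\mathbf z^\top]$, which correlates an upper sensitivity $\mathbf g$ with a lower representation $\mathbf z$. Their algorithm, BackLoFi, can summarize the backward signal by one score per retained mode. In their deep staircase, such a score reveals features that the forward statistic misses. On images, BackLoFi tracks gradient descent on small training sets and falls behind on the largest ones, which the authors read as a sign that more modes matter when data are plentiful. These findings suggest that the number of active modes measures how much feedback learning requires. They concern particular estimators, however, and leave room for a better rule that needs far less.

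Existing comparisons have the same scope. \citet{werfel2005} compute the slowdown of node and weight perturbation in linear networks. \citet{baldi2016} introduce the notion of a learning channel and find that backpropagation has the best rate among the algorithms they examine. \citet{allenzhu2023} show how joint training corrects lower features, and \citet{barak2022} give an architecture in which layer-by-layer gradients vanish. We know of no earlier result that determines the best error of \emph{any} rule as a function of the traffic between layers.

We prove such a result for a deep staircase built from gated layers. The first layer sees the whole input and the label, and it may compute without limit. Its memory can be any fixed polynomial in its own number of weights, but must be small compared with the network above. It interacts freely with that network, and we count the bits exchanged. Under the conditions of Theorem~\ref{thm:converse}, and for $r$ rows of equal strength, the outcome is an effective sample size
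\begin{equation}
 n_{\rm eff}\asymp\min\Bigl\{n,\ \frac Kr+\frac Fd\Bigr\},
 \label{eq:intro-law}
\end{equation}
where $K$ and $F$ count backward and forward bits and $d$ is the input dimension of the layer. In words, an example counts only if its $r$ scores are sent down or its $d$ coordinates are sent up. Compression, interaction and local prediction of the scores improve on this by at most a constant factor. For rows of unequal strength, \eqref{eq:intro-law} becomes an allocation problem, and limited bandwidth changes the exponent of the scaling law.

The lower bound has two parts. The first holds at every depth and applies to budgets of at least one backward bit per example. Smaller budgets raise a real difficulty. The labels reveal the upper network, so the first layer can set an example aside and reconstruct its scores from later data. The second part shows that, for weak signals, this reconstruction takes $N^{\Theta(\sqrt L)}$ examples in a network with $L$ gated layers of $N$ keys, although the upper network itself is learnable from polynomially many. Below that scale, \eqref{eq:intro-law} holds for every budget, including budgets far larger than the description of the entire network.

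\section{Backward coupling through a limited channel}
\label{sec:setting}

\paragraph{A gated deep staircase ---}
An input $\mathbf x=(\mathbf u,\mathbf v)$, with $\mathbf u=(\mathbf u_0,\ldots,\mathbf u_L)$, has independent uniform blocks
\[
 \mathbf v\in\{\pm1\}^d,\qquad \mathbf u_0\in\{\pm1\}^r,\qquad
 \mathbf u_\ell\in\{\pm\mathbf e_1,\ldots,\pm\mathbf e_N\}\quad(1\le\ell\le L).
\]
We call the index of the nonzero entry of $\mathbf u_\ell$ its \emph{key}. The gate input $\mathbf u$ takes $\lambda=r+L\lceil\log_22N\rceil$ bits. The first layer is a filter $\mathbf A\in\mathbb R^{r\times d}$. Above it are $L$ gated layers, numbered from the output downward, with independent uniform tables $\mathbf B_\ell\in\{\pm1\}^{r\times N}$ and a bias $\epsilon>0$:
\[
 \mathbf h_L=\mathbf A\mathbf v,\qquad
 \mathbf h_{\ell-1}=(\mathbf B_\ell\mathbf u_\ell)\odot(\mathbf h_\ell+\epsilon\mathbf 1),\qquad
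 f^\star(\mathbf x)=\langle\mathbf u_0,\mathbf h_0\rangle .
\]
Write $B=(\mathbf B_1,\ldots,\mathbf B_L)$. The sensitivities $\mathbf g_\ell=\partial f^\star/\partial\mathbf h_\ell$ satisfy $\mathbf g_0=\mathbf u_0$ and $\mathbf g_\ell=\mathbf g_{\ell-1}\odot\mathbf B_\ell\mathbf u_\ell$, so that
\begin{equation}
 f^\star(\mathbf x)=\mathbf g_L^\top\mathbf A\mathbf v
   +\epsilon\sum_{\ell=1}^L\langle\mathbf g_\ell,\mathbf 1\rangle .
 \label{eq:teacher}
\end{equation}
Labels $y\in\{\pm1\}$ have conditional mean $f^\star(\mathbf x)$. Given row strengths $\alpha_1,\ldots,\alpha_r>0$, a filter is \emph{admissible} if $|A_{ji}|\le\alpha_j$ for all $j,i$. The following conditions are in force throughout.

\begin{assumption}
\label{ass:model}
We have $\lambda<d$, and the total amplitude $\gamma=d\sum_j\alpha_j+\epsilon rL$ is at most $1/2$.
\end{assumption}

In particular $r,L<d$ and $|f^\star|\le\gamma$. The random signs in the input make the functions $g_{\ell,j}$ and $g_{L,j}v_i$ orthonormal for every $B$. Hence
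\begin{equation}
 \mathbf A=\E[y\,\mathbf g_L\mathbf v^\top],\qquad
 \mathbf B_\ell=\frac N\epsilon\,\E[y\,\mathbf g_{\ell-1}\mathbf u_\ell^\top].
 \label{eq:operators}
\end{equation}
The filter is thus the population cross-layer operator, and the entries of $\mathbf g_L$ are its $r$ \emph{scores}. It is invisible to forward filtering, since $y$ is independent of $\mathbf v$ and no label-weighted moment of $\mathbf x$ of degree at most $L+1$ depends on $\mathbf A$. The biases form the staircase: each table becomes visible once the tables above it are known.

\begin{proposition}[The upper network is learnable]
\label{prop:upper}
A top-down sweep that takes the signs of the empirical operators $\widehat\E[y\,\mathbf g_{\ell-1}\mathbf u_\ell^\top]$ recovers $B$ exactly, with probability at least $1-\delta$, from $O(LN\epsilon^{-2}\log(2LrN/\delta))$ pairs $(\mathbf u,y)$.
\end{proposition}

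This cost is paid once and does not depend on the accuracy sought for $\mathbf A$. We therefore give $B$ to the upper network from now on, which only strengthens our lower bounds.

\paragraph{Learning rules with bounded memory ---}
The first layer is a machine with at most $2^S$ states and a fixed initial state. Depending on its state, it does one of four things.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item It \emph{reads} a fresh example $(\mathbf x,y)$ and updates its state by an arbitrary function of the state and the example.
\item It \emph{sends} one bit to the upper network and changes state.
\item It \emph{requests} one bit and updates its state using the answer. The answer is an arbitrary function of $B$ and of all earlier sends and requests.
\item It halts.
\end{itemize}
The upper network sees the data only through the bits sent to it. The final predictor $\widehat f$ is any function of $B$, the transcript and the last state. All these maps may depend on the model parameters $(r,d,L,N,\epsilon,\alpha_j)$ and on a shared random seed. We call this an \emph{$(n,K,F,S)$-rule} if every run makes at most $n$ reads, $K$ requests and $F$ sends. Its error is
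\[
 \sup_{\mathbf A\ \mathrm{admissible}}\E\bigl[(\widehat f(\mathbf x)-f^\star(\mathbf x))^2\bigr],
\]
where the expectation includes the draw of $B$. Auxiliary heads, optimizer states, synthetic-gradient models and replay buffers are all allowed and count toward $S$. Real-valued messages are counted at the precision with which they are sent.

\paragraph{Backward coupling on a budget ---}
By \eqref{eq:operators}, there are two direct ways to use an example for row $j$ of $\mathbf A$. The first layer can request the score $g_{L,j}$, or it can send the whole example up. Algorithm~\ref{alg:budget} combines them. Its error is governed by
\begin{equation}
 \Risk(n,K,F)=\min_{\substack{K_1,\ldots,K_r\ge0\\ \sum_jK_j\le K}}\
 \sum_{j=1}^r\frac{d}{\alpha_j^{-2}+\min\{n,\ K_j+F/d\}} .
 \label{eq:law}
\end{equation}
Below, $c$, $C$ and $N_0$ denote positive absolute constants, whose values may change between occurrences.

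\begin{algorithm}[t]
\caption{Backward coupling on a budget}
\label{alg:budget}
\begin{algorithmic}[1]
\Require Integers $0\le K_1,\ldots,K_r,n'\le n$; counters $\mathbf c_j=\mathbf 0\in\mathbb Z^d$.
\For{$t=1,\ldots,n$}
 \State Read $(\mathbf u,\mathbf v,y)$. If $t\le n'$, send it.
 \State If $t\le\max_jK_j$, send $\mathbf u$.
 \For{each $j$ with $t\le K_j$}
  \State Request $g_{L,j}(\mathbf u)$ and set $\mathbf c_j\gets\mathbf c_j+y\,g_{L,j}(\mathbf u)\,\mathbf v$.
  \Comment{one score, one bit}
 \EndFor
\EndFor
\State Estimate row $j$ by $\mathbf 0$, by $\mathbf c_j/K_j$, or by the mean of $y\,g_{L,j}\mathbf v$ over the $n'$ forwarded examples, according to which of $\alpha_j^{-2}$, $K_j$ and $n'$ is largest.
\State \Return the network \eqref{eq:teacher} with the estimated filter.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievability]
\label{thm:achievable}
Under Assumption~\ref{ass:model}, let $S\ge Crd\log(2n)$. For all $K,F\ge0$, a suitable instance of Algorithm~\ref{alg:budget} is an $(n,K,F+\lambda\min\{n,K\},S)$-rule with error at most $C\,\Risk(n,K,F)$.
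\end{theorem}

\paragraph{No rule does better ---}
Our main result is the converse.

\begin{theorem}[Communication law]
\label{thm:converse}
Under Assumption~\ref{ass:model}, let $N\ge N_0$ and $d\le S\le N^{1/4}$. Suppose that one of the following holds.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] \emph{Any depth:} $K\ge n\ge S$.
\item[(ii)] \emph{Any budget:} $\gamma\le N^{-2}$, $L\ge16$ and $n\le N^{\lfloor\sqrt L/4\rfloor}$.
\end{enumerate}
Then every $(n,K,F,S)$-rule has error at least $c\,\Risk(n,K,F)$.
\end{theorem}

Halving $F$ changes \eqref{eq:law} by at most a factor of two. So when the hypotheses of both theorems hold and $F\ge2\lambda\min\{n,K\}$, which covers the gate inputs, the optimal error is $\Theta(\Risk(n,K,F))$. For example, take $r,L\asymp N^{0.01}$, $d\asymp N^{0.03}$ and $S=\lfloor N^{1/4}\rfloor$. The memory then exceeds the sixth power of the number of first-layer weights, and the range in (ii) is stretched-exponential in the size of the network.

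Some restriction on $n$ is necessary in (ii), and ours has the correct form.

\begin{theorem}[Reconstructing the backward signal from labels]
\label{thm:recompute}
Under Assumption~\ref{ass:model}, let $N\ge N_0$, $d\le N^{1/4}$ and $\epsilon\ge N^{-3}$. Without communication, and with $O(\lambda\sqrt L)$ bits of working memory, the first layer can compute $\mathbf g_L(\mathbf u)$ for any stored $\mathbf u$ from $N^{C\sqrt L}$ further examples, with failure probability at most $e^{-N/3}$.
\end{theorem}

For instance, set $\epsilon=\alpha_j=N^{-3}$, so that $\gamma\le N^{-2}$, and take the dimensions of the example above. Applying Theorem~\ref{thm:recompute} to $N^7$ examples gives error $O(rdN^{-7})$ with $K=F=0$ and $n=N^{O(\sqrt L)}$, whereas $\Risk(n,0,0)=rdN^{-6}$. Only the constant in the exponent of (ii) can therefore be improved.

\section{Lessons from the communication law}
\label{sec:lessons}

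Throughout this section, the hypotheses of Theorem~\ref{thm:converse} are in force, in the regime indicated.

\paragraph{One bit per mode and per example ---}
If all $\alpha_j$ equal $\alpha$, convexity shows that the equal allocation is optimal in \eqref{eq:law}, and
\begin{equation}
 \Risk(n,K,F)=\frac{rd}{\alpha^{-2}+\min\{n,\ K/r+F/d\}} .
 \label{eq:flat}
\end{equation}
Consider regime (i) with $\beta\in[1,r]$ backward bits per example, so that $K=\beta n$. Call the forward channel \emph{narrow} if $F\le dK/r$. The effective sample size is then at most $2\beta n/r$. A rule that broadcasts a scalar error of constant precision therefore needs of order $r$ times more examples than full backward coupling to reach the same small error. This holds however the broadcast is computed and however the first layer uses it.

\paragraph{More data do not replace feedback ---}
Full backward coupling on $k$ examples has error at most $rd/k$. Let $k\ge C\alpha^{-2}$. In regime (ii), \eqref{eq:flat} shows that every rule with this error has
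\[
 K/r+F/d\ge ck,
\]
even if it reads $N^{\lfloor\sqrt L/4\rfloor}$ examples. Since $r<d$, its total traffic is at least $crk$. Backward coupling uses $(r+\lambda)k$ bits, which is optimal up to a constant when $\lambda=O(r)$.

The memory bound is essential here. With unlimited memory, the upper network could send its $LrN$ weights once, and no further feedback would be needed. Under the bound, the traffic must keep growing in proportion to the inverse error, even after it exceeds $LrN$.

\paragraph{Bandwidth changes the scaling law ---}
A decaying spectrum makes the number of useful modes grow with $n$.

\begin{corollary}
\label{cor:scaling}
Let $\alpha_j^2=\alpha^2j^{-\mu}$ with $\mu>1$, let $K=\beta n$ with $\beta\ge1$, and let $F\le dK/r$. If $\bar n=\alpha^2n$ lies in $[1,r^\mu]$, then, with constants depending only on $\mu$,
\[
 \Risk(n,K,F)\asymp d\alpha^2\times
 \begin{cases}
 \bar n^{-(\mu-1)/\mu},&\bar n\le\beta^\mu,\\[2pt]
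 (\beta\bar n)^{-(\mu-1)/(\mu+1)},&\bar n\ge\beta^\mu.
 \end{cases}
\]
\end{corollary}

The first line is the rate without any communication constraint. At sample size $n$, about $\bar n^{1/\mu}$ rows lie above the noise level, and $\beta$ scores per example suffice as long as $\beta$ is at least this number. Beyond that point, regime (i) forces every rule onto a curve with a smaller exponent. The experiments of \citet{dandi2026b} show the same qualitative pattern, with a few modes matching joint training at first and falling behind later. We do not claim that this mechanism causes the gap in their data. In the present model, the gap is unavoidable.

\section{Conclusion}

In a gated deep staircase with a memory-bounded first layer, the spectrum of the cross-layer operator determines how much must be communicated between layers. In the two regimes of Theorem~\ref{thm:converse}, sending one score per active mode, or else sending the example itself, is optimal up to constants among all learning rules.

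The results concern one teacher family, a linear first layer and a single pass over fresh examples. Below one backward bit per example, they also require polynomially weak signals. It remains open whether the law survives repeated passes over a fixed dataset, strong signals at vanishing feedback rates, or memory close to the size of the upper network.

\clearpage
\appendix

\section{Further related works}
\label{app:related}

\paragraph{Estimating correlations with little communication ---}
The closest technical antecedent is the theorem of \citet{hadar2019}: two parties holding correlated i.i.d.\ sequences, and exchanging $k$ bits interactively, can estimate the correlation with squared error of order $1/k$ and no better. \citet{rahmani2024} study covariance matrices whose coordinates are split between parties, and \citet{dagan2018} study the detection of correlations under memory or communication limits. In the two-party problem, each side is denied the other's variables by assumption. Here the first layer sees every example in full, and the scores are a fixed, learnable function of what it sees. Their entropy does not grow with $n$. Lemma~\ref{lem:protocol} is a matrix version of the correlation bound that needs only bounded independence on one side. Its use of conditional second moments is in the spirit of the Gap-Hamming bounds of \citet{chakrabarti2012} and \citet{vidick2012}. Passing from Fisher information to risk under communication limits follows \citet{barnes2020}. Cutting a bounded-memory protocol into phases is a classical device \citep{beame1994}.

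\paragraph{Memory--sample trade-offs and staircases ---}
Following \citet{steinhardt2016}, \citet{raz2016} proved an exponential trade-off for parity learning. It was extended to sparse parities, extractor matrices and local pseudorandom generators \citep{kol2017,garg2018,garg2020}. Lemma~\ref{lem:masking} is an extractor estimate of the kind used in those works. Their arguments rely on every example being nearly uninformative given the current state. A staircase \citep{abbe2021} violates this condition, since its first step is visible and each step exposes the next. Lemma~\ref{lem:scales} deals with this by an induction over time scales, with complex signal amplitudes. Recursions over nested phases also give exponential trade-offs in oracle models of convex feasibility \citep{yu2026}, where the algorithm's queries are explicit.

\section{Upper bounds: proofs of Proposition~\ref{prop:upper}, Theorems~\ref{thm:achievable} and~\ref{thm:recompute}, and Corollary~\ref{cor:scaling}}
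\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose $\mathbf B_1,\ldots,\mathbf B_{\ell-1}$ are known, so that $\mathbf g_{\ell-1}$ can be evaluated. Each entry of $y\,\mathbf g_{\ell-1}\mathbf u_\ell^\top$ is bounded by one and has second moment $1/N$. By \eqref{eq:operators}, its mean is $\epsilon/N$ times the corresponding entry of $\mathbf B_\ell$. By Bernstein's inequality, its average over $k$ fresh examples fails to have the right sign with probability at most $e^{-ck\epsilon^2/N}$. A union bound over the $LrN$ entries completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achievable}]
Take a minimizer in \eqref{eq:law}, replace $K_j$ by $\min\{n,\lfloor K_j\rfloor\}$, and set $n'=\min\{n,\lfloor F/2d\rfloor\}$. An example takes $\lambda+d+1\le2d$ bits and $\max_jK_j\le\min\{n,K\}$, so the budgets are respected. The state consists of $rd$ counters, the current example and loop indices. By \eqref{eq:operators}, $y\,g_{L,j}v_i$ is an unbiased estimate of $A_{ji}$ with variance at most one. Hence
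\[
 \E(\widehat A_{ji}-A_{ji})^2\le\frac1{\max\{\alpha_j^{-2},K_j,n'\}} .
\]
By orthonormality the prediction error is the sum of these terms. Since $\alpha_j^{-2}\ge1$, rounding costs only a constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recompute}]
Fix a row $j$ and put $w=\lceil\sqrt L\rceil$. We compute $g_{\ell,j}(\mathbf u)$ recursively, starting from $g_{0,j}(\mathbf u)=u_{0,j}$. For $\ell\ge1$ let $\ell'=\max\{0,\ell-w\}$. Say that a fresh example $(\mathbf u',\mathbf v',y')$ \emph{matches} if $\mathbf u'_k=\mathbf u_k$ for $\ell'<k<\ell$ and $\mathbf u'_\ell=\pm\mathbf u_\ell$. This has probability at least $(2N)^{-w}$, and
\begin{equation}
 \E\bigl[y'\,g_{\ell',j}(\mathbf u')\,\langle\mathbf u'_\ell,\mathbf u_\ell\rangle\bigm|\text{match}\bigr]
 =\epsilon\,g_{\ell,j}(\mathbf u)\,g_{\ell',j}(\mathbf u).
 \label{eq:match}
\end{equation}
Indeed, in \eqref{eq:teacher} the filter term vanishes on averaging over $\mathbf v'$, and the other rows vanish on averaging over $\mathbf u'_0$. Bias terms of index less than $\ell$ vanish by the sign of $\mathbf u'_\ell$, and those of larger index by the sign of $\mathbf u'_{\ell+1}$.

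Collect $N^7$ matching examples one at a time, and compute $g_{\ell',j}(\mathbf u')$ recursively for each. Return the sign of the empirical version of \eqref{eq:match}, multiplied by $g_{\ell',j}(\mathbf u)$, which is also computed recursively. With correct recursive values, Hoeffding's inequality bounds the probability of a wrong sign by $e^{-N/2}$. Each search succeeds within $N(2N)^w$ reads, except with probability $e^{-N}$.

The recursion has depth at most $w$ and makes at most $(N^7+2)^w$ calls. Over all $r$ rows, it therefore uses $N^{O(\sqrt L)}$ examples and fails with probability at most $N^{O(\sqrt L)}e^{-N/2}\le e^{-N/3}$, since $L\le N^{1/4}$. Each level stores one gate input and counters of $O(w\log N)$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scaling}]
Put $k_j=\alpha^2K_j$ and $\phi=\alpha^2F/d\le\beta\bar n/r$. Then $\Risk/(d\alpha^2)$ is the minimum of $\sum_j(j^\mu+\min\{\bar n,k_j+\phi\})^{-1}$ subject to $\sum_jk_j\le\beta\bar n$. Let $J=\min\{\bar n^{1/\mu},(\beta\bar n)^{1/(\mu+1)}\}\in[1,r]$. Taking $k_j=J^\mu$ for $j\le J$, and zero otherwise, is feasible and gives $O_\mu(J^{1-\mu})$.

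Conversely, the mean of the first $\lfloor J\rfloor$ denominators is at most $4J^\mu$. If $J^\mu=\bar n$, each of them is at most $2J^\mu$. Otherwise $J^{\mu+1}=\beta\bar n$, so the mean of these $k_j$ is at most $2J^\mu$, and $\phi\le J^\mu$. By convexity the sum is at least $J^{1-\mu}/8$. The two expressions defining $J$ coincide at $\bar n=\beta^\mu$.
\end{proof}

\section{The communication law: proof of Theorem~\ref{thm:converse}}
\label{app:converse}

\paragraph{Proof sketch.}
We bound the Fisher information about $\mathbf A$ in everything the two sides retain. Lemma~\ref{lem:protocol} treats a two-party problem in which one side holds the inputs and the other holds the scores. There, a backward bit yields $O(d)$ information in total, and a forward bit yields $O(1)$ per row, whatever the number of examples. The lemma needs the scores to be independent to an order proportional to the number of backward bits, so we cut the run into phases with $O(S)$ such bits. The memory carried into a phase acts as one more message of $S$ bits. It remains to account for what the labels reveal about $B$. In regime (i) we charge one backward bit per label. In regime (ii), Appendix~\ref{app:depth} shows that no charge is needed.

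\subsection{A two-party inequality}

For a symmetric matrix $M$, define
\[
 \Phi(M)=\max_{H=H^\top,\ \|H\|_{\rm op}\le1}
 \Bigl\{\langle H,M-I\rangle-\tfrac12\|H\|_F^2\Bigr\}\ \ge0 .
\]
We use the moment form of the Hanson--Wright inequality \citep{rudelson2013}. For a vector $\sigma$ of independent uniform signs, a symmetric $H$ and $p\ge1$, it states that
\[
 \|\sigma^\top H\sigma-\tr H\|_{L^p}\le C\bigl(\sqrt p\,\|H\|_F+p\,\|H\|_{\rm op}\bigr).
\]

\begin{lemma}[Second moments after conditioning]
\label{lem:conditioning}
Let $p\ge1$ be an integer. Let $G$ be a matrix of $4p$-wise independent uniform signs, with columns $G_j$. For every event $\mathcal E$ of positive probability,
\[
 \sum_j\Phi\bigl(\E[G_jG_j^\top\mid\mathcal E]\bigr)\le Cp\,\Prob(\mathcal E)^{-1/p}.
\]
\end{lemma}

\begin{proof}
Let $H_j$ be the maximizers, $h^2=\sum_j\|H_j\|_F^2$ and $Q=\sum_j(G_j^\top H_jG_j-\tr H_j)$. The left side equals $\E[Q\mid\mathcal E]-h^2/2$. The polynomial $Q^{2p}$ has degree at most $4p$, so its mean is the same as for independent signs. Hanson--Wright, applied to the block-diagonal matrix with blocks $H_j$, gives $\|Q\|_{L^{2p}}^2\le Cp(h^2+p)$. The claim now follows from
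\[
 Q\le\frac{h^2+p}2+\frac{Q^2}{2(h^2+p)},\qquad
 \E[Q^2\mid\mathcal E]\le\Prob(\mathcal E)^{-1/p}\|Q\|_{L^{2p}}^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Information in a transcript]
\label{lem:protocol}
Alice holds a uniform $V\in\{\pm1\}^{\tau\times d}$. Bob holds an independent variable $Y$, which determines a matrix $G\in\{\pm1\}^{\tau\times r}$ of $4b$-wise independent uniform signs, where $b\ge1$ is an integer. They run a deterministic interactive protocol with transcript $\Pi$. Bob always sends at most $b$ bits, and Alice sends $a$ bits in expectation. For fixed weights $|c_t|\le2$, put $\Gamma_{ji}=\sum_tc_tG_{tj}V_{ti}$. Then there are $b_j\ge0$ with $\sum_jb_j\le b$ such that, for every $j$,
\[
 \sum_{i=1}^d\E\bigl[\E[\Gamma_{ji}\mid\Pi,Y]^2\bigr]\le C(d\,b_j+a+1).
\]
\end{lemma}

\begin{proof}
The event $\{\Pi=\pi\}$ is a rectangle $\{V\in\mathcal A_\pi\}\cap\{Y\in\mathcal B_\pi\}$, so $V$ and $Y$ are independent given $\Pi$. For the columns $G_j$ and $V_i$, write
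\[
 M_j=\E[G_jG_j^\top\mid\Pi],\qquad \bar V_i=\E[V_i\mid\Pi],\qquad
 \Sigma_i=\operatorname{Cov}(V_i\mid\Pi),
\]
and let $\Lambda=\operatorname{diag}(c_t)$. Subtracting the conditional variance from $\E\Gamma_{ji}^2=\tr\Lambda^2$ gives
\begin{equation}
 \E\bigl[\E[\Gamma_{ji}\mid\Pi,Y]^2\bigr]=\tr\Lambda^2-\E\tr(\Lambda M_j\Lambda\Sigma_i).
 \label{eq:variance-identity}
\end{equation}

For $M\succeq0$, write $M=I+M'+M''$, where $M'=\min(M,2)-I$ and $M''=(M-2I)_+$ are defined spectrally. Then $M\succeq I+M'\succeq0$, and the choice $H=M'$ shows that $\Phi(M)\ge\frac12\|M'\|_F^2+\tr M''$. Dropping $M_j''$ and $\Sigma_i''$ yields
\[
 \tr(\Lambda M_j\Lambda\Sigma_i)\ge\tr\Lambda^2+\tr(\Lambda^2M_j')+\tr(\Lambda^2\Sigma_i')
 +\tr(\Lambda M_j'\Lambda\Sigma_i').
\]
The diagonal entries of $M_j$ equal one, and those of $\Sigma_i$ equal $1-\bar V_{ti}^2$. The last three terms are therefore at least
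\[
 -4\tr M_j'',\qquad-4\|\bar V_i\|^2-4\tr\Sigma_i'',\qquad-2\|M_j'\|_F^2-2\|\Sigma_i'\|_F^2,
\]
respectively. Also $\Phi(\Sigma_i)\le\Phi(\E[V_iV_i^\top\mid\Pi])+\|\bar V_i\|^2$. Hence \eqref{eq:variance-identity} is at most
\begin{equation}
 4\,\E\Phi(M_j)+4\,\E\Phi\bigl(\E[V_iV_i^\top\mid\Pi]\bigr)+8\,\E\|\bar V_i\|^2 .
 \label{eq:split}
\end{equation}

For fixed $V$, there are at most $2^b$ possible transcripts, and their sets $\mathcal B_\pi$ partition the values of $Y$. Thus $\E[1/\Prob(\mathcal B_\Pi)]\le2^b$. Lemma~\ref{lem:conditioning} with $p=b$ and Jensen's inequality give $\sum_j\E\Phi(M_j)\le Cb$. We take $b_j=\E\Phi(M_j)/C$.

For fixed $Y$, Alice's bits form a prefix-free code for the cells $\mathcal A_\pi$. Thus $k_\pi=\log_2(1/\Prob(\mathcal A_\pi))$ satisfies $\E k_\Pi\le a$. Lemma~\ref{lem:conditioning}, applied to $V$ with $p=\lfloor k_\pi\rfloor+1$, gives $\sum_i\Phi(\E[V_iV_i^\top\mid\mathcal A_\pi])\le C(k_\pi+1)$. Finally, with $\bar V=\E[V\mid\mathcal A_\pi]$,
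\[
 e^{\|\bar V\|_F^2}\le\E\bigl[e^{\langle\bar V,V\rangle}\bigm|\mathcal A_\pi\bigr]\le2^{k_\pi}e^{\|\bar V\|_F^2/2},
\]
so $\|\bar V\|_F^2\le2k_\pi$. Summing \eqref{eq:split} over $i$ proves the lemma.
\end{proof}

\subsection{Reduction to one phase}

Draw the entries $A_{ji}$ independently, with density $\alpha_j^{-1}\cos^2(\pi t/2\alpha_j)$ on $[-\alpha_j,\alpha_j]$. It suffices to bound the average error under this prior, so we may fix the random seed. By Bessel's inequality, the error of $\widehat f$ is at least $\E\|\widehat{\mathbf A}-\mathbf A\|_F^2$, where $\widehat{\mathbf A}=\E_{\mathbf x}[\widehat f\,\mathbf g_L\mathbf v^\top]$.

Set $\tau=S$ in regime (i) and $\tau=n$ in regime (ii). A \emph{phase} ends as soon as it contains $S$ requests, $Sd$ sends or $\tau$ reads, or the machine halts. After padding with empty phases, there are
\[
 E=1+\lfloor K/S+F/(Sd)+n/\tau\rfloor
\]
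of them. Since the stream is i.i.d., we may give each phase its own $\tau$ fresh examples, of which it reads a prefix.

The \emph{record} of a phase lists each send and request by a two-bit tag and the bit exchanged, followed by an end tag and the final state. Records form a prefix-free set of strings of length at most $9Sd$. Let $a_e$ be the expected number of bits in record $e$, not counting the answers to requests. Then
\begin{equation}
 \sum_ea_e\le3F+2K+(S+2)E .
 \label{eq:forward-total}
\end{equation}

For a state $m$ and a record $R$, let $p_{m,R}$ be the probability that the machine produces $R$ when it starts from $m$ and is given the answers listed in $R$. For each $B$, this is a polynomial in $\mathbf A$. It is either identically zero or positive at all admissible filters. Given $B$ and the earlier records, which fix the starting state $m$, record $e$ has law $p_{m,R}$ on those $R$ whose answers agree with the upper network. Define
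\begin{equation}
 \Info^e_{ji}=\E\sum_R\frac{(\partial_{ji}p_{m,R})^2}{p_{m,R}},\qquad
 \partial_{ji}=\frac{\partial}{\partial A_{ji}},
 \label{eq:phase-information}
\end{equation}
where the sum runs over these records, $0/0=0$, and the expectation is over $\mathbf A$, $B$ and the earlier records.

\begin{proposition}[Information per phase]
\label{prop:phase}
Under the hypotheses of Theorem~\ref{thm:converse}, for each phase $e$ there are $b_{je}\ge0$ with $\sum_jb_{je}\le3S$ such that $\sum_i\Info^e_{ji}\le C(d\,b_{je}+a_e+1)$ for every $j$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:converse}, given Proposition~\ref{prop:phase}]
The estimator is a function of $B$ and the records. By the chain rule, their Fisher information about $A_{ji}$, averaged over the prior, is $\Info_{ji}=\sum_e\Info^e_{ji}$. The prior of $A_{ji}$ has Fisher information $\pi^2\alpha_j^{-2}$. The van Trees inequality \citep{gill1995} states that
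\[
 \E(\widehat A_{ji}-A_{ji})^2\ge(\Info_{ji}+\pi^2\alpha_j^{-2})^{-1}.
\]
With $n_j=d^{-1}\sum_i\Info_{ji}$, convexity gives
\begin{equation}
 \E\|\widehat{\mathbf A}-\mathbf A\|_F^2\ge\sum_j\frac d{n_j+\pi^2\alpha_j^{-2}} .
 \label{eq:van-trees}
\end{equation}
The records are functions of $B$ and $n$ examples, and each example has information $\E[1/(1-f^{\star2})]\le4/3$ per entry. Hence $n_j\le4n/3$.

Put $K'=2S+3K+F/d$. In both regimes $SE\le K'$. Proposition~\ref{prop:phase} and \eqref{eq:forward-total} give
\[
 n_j\le C(\omega_jK'+F/d),\qquad
 \omega_j=\frac1{4K'}\Bigl(\sum_eb_{je}+\frac{K'}d\Bigr).
\]
Since $r\le d$, we have $\sum_j\omega_j\le1$. In regime (i) $S\le K$, and in regime (ii) $S\le\alpha_j^{-2}$. Thus $n_j\le C(\alpha_j^{-2}+K_j+F/d)$ with $K_j=\omega_jK$. Substituting both bounds on $n_j$ into \eqref{eq:van-trees} proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phase} in regime (i)}

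Fix $\mathbf A$, and generate each of the $\tau=S$ labels of the phase with a fair coin. On heads, $y_t$ has mean $2f^\star(\mathbf x_t)$. On tails, it is uniform. Adding $\delta$ to $A_{ji}$ has the same effect on the examples as giving the tails labels mean $2\delta\,g_{L,j}v_i$. The derivative of the log-likelihood of this enlarged experiment at $\delta=0$ is
\[
 \Gamma_{ji}=\sum_{t\ \text{tails}}2y_t\,G_{tj}V_{ti},
\]
where $G_{tj}$ and $V_{ti}$ are the values of $g_{L,j}$ and $v_i$ on example $t$. The derivative of the log-likelihood of the record is the conditional expectation of $\Gamma_{ji}$ given $B$ and the records up to $e$. By Jensen's inequality, conditioning on more can only increase its second moment.

Make public the coins, the gate inputs, the labels of the tails examples, and the vectors $\mathbf v$ of the heads examples. These are independent of $B$ and the earlier records. Give Alice the vectors $\mathbf v$ of the tails examples. Give Bob the tables $B$, the earlier records and the labels of the heads examples. Given the public data, Alice's input is uniform and independent of Bob's.

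Bob first sends the starting state and the heads labels. Alice then simulates the phase and writes out its record, while Bob supplies the answers. Bob sends at most $3S$ bits, and Alice sends $a_e$ bits on average.

Except with probability $S^2/N$, the examples have distinct keys in layer $L$. The signs $G_{tj}$ are then independent and uniform, and Lemma~\ref{lem:protocol} applies with $b=3S$. On the exceptional event we use the bound $4S$ on the conditional second moment of $\Gamma_{ji}$. This contributes at most $4Sd\cdot S^2/N\le4$ to each row. Averaging over the public data and $\mathbf A$ proves the claim.\qed

\section{Depth hides the upper network: proof of Proposition~\ref{prop:phase} in regime (ii)}
\label{app:depth}

\paragraph{Proof sketch.}
We compare the true teacher with a reference in which the filter and the deeper biases are switched off. Under the reference, the examples are independent of the deeper tables, so Lemma~\ref{lem:protocol} applies with no charge for the labels. For the comparison, we divide the upper layers into bands and let the signal amplitudes be complex. If one band of biases is off, a bounded-memory program is insensitive to all deeper amplitudes over the entire run (Lemma~\ref{lem:gap}). Schwarz's lemma then lets us restore the bands one at a time. Each band multiplies by $N$ the time over which the program remains insensitive (Lemma~\ref{lem:scales}).

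\subsection{Notation and statement}

Set
\[
 s=\lfloor\sqrt L/4\rfloor,\qquad w=8s,\qquad D=\lceil30\sqrt N\rceil,\qquad\rho=\frac1{12D}.
\]
Recall that $r,L\le d\le S\le N^{1/4}$. For $N\ge N_0$ we have $1\le s\le N^{1/8}$, $sw\le L/2$, $n\le N^s\le2^{D/10}$ and $2D\le N^{2/3}$.

Write $f^\star=\sum_\nu\theta_\nu\chi_\nu$, where the terms $\chi_\nu$ are the functions $g_{\ell,j}$, of \emph{level} $\ell$, and $g_{L,j}v_i$, of level $L$. Then $\|\theta\|_1\le\gamma\le N^{-2}$. For $1\le q\le s$, \emph{band} $q$ consists of the layers $(q-1)w<\ell\le qw$. For $0\le q\le s$, let $\theta^{(q)}$ be the restriction of $\theta$ to levels at most $qw$. It does not depend on $\mathbf A$. The reference is $\theta^\circ=\theta^{(s)}$. Let $\mathcal Z_q(\rho')$ be the set of complex amplitude vectors supported on levels greater than $qw$, with $\ell_1$ norm at most $\rho'$. For any complex amplitude vector $z$, define
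\[
 P_z(\mathbf x,y)=\Bigl(1+y\sum_\nu z_\nu\chi_\nu(\mathbf x)\Bigr)U(\mathbf x,y),
\]
where $U$ is the uniform law on examples.

A \emph{program} has at most $2^D$ states, including a start state and an accepting state. It reads $n$ examples, and its transitions are deterministic functions of the time, the state and the example. It does not depend on $B$. Let $p(z)$ be its acceptance probability under $P_z$, a polynomial in $z$.

\begin{proposition}[Comparison with the reference]
\label{prop:comparison}
Fix a program. For all $B$ outside a set of probability at most $2^{-D}$, for all admissible $\mathbf A$ and all $j,i$,
\[
 p(\theta^\circ)\le2p(\theta)+2^{-D},\qquad
 \frac{(\partial_{ji}p(\theta))^2}{p(\theta)}\le
 4\,\frac{(\partial_{ji}p(\theta^\circ))^2}{p(\theta^\circ)}+\frac{p(\theta^\circ)}N+2^{-D}.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:comparison}}

Let $\eta_k$ be the probability that, among $k$ independent uniform keys, every key occurs an even number of times. It vanishes for odd $k$. For even $k$, a union bound over pairings gives
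\begin{equation}
 \eta_k\le(k-1)!!\,N^{-k/2}\le(k/2N)^{k/2}.
 \label{eq:pairings}
\end{equation}

\begin{lemma}[A band masks the deeper terms]
\label{lem:masking}
Fix a band and a row $j$, and let $\Psi_j=\prod_\ell(\mathbf B_\ell\mathbf u_\ell)_j$, with the product taken over the band. Let $\mathcal E$ be an event of probability at least $2^{-4D}$, and let $h$ be a complex function with $|h|\le1$, both depending only on the tables of the band. Then
\[
 \E_{\mathbf u}\bigl|\E_B[h\Psi_j\mid\mathcal E]\bigr|\le\frac1{nr}.
\]
\end{lemma}

\begin{proof}
For suitable phases $\omega(\mathbf u)$, the left side equals $\E_B[hZ\mid\mathcal E]$, where $Z=\E_{\mathbf u}[\omega\Psi_j]$. Expand $|Z|^{4D}$ using $4D$ independent copies of $\mathbf u$. The average over the tables vanishes unless all keys occur evenly in each of the $w$ layers, so $\E_B|Z|^{4D}\le\eta_{4D}^w$. By H\"older's inequality and \eqref{eq:pairings}, the left side is at most
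\[
 \bigl(2^{4D}\eta_{4D}^w\bigr)^{1/(4D)}\le2(2D/N)^{w/2}\le2N^{-4s/3}\le\frac1{nr}.\qedhere
\]
\end{proof}

Now \emph{smooth} the program: at each step, with probability $2^{-2D}$, it jumps to a uniform state. Every transition then has probability at least $2^{-3D}$, whatever the example. Let $T_t(z)$ be the transition matrix of the smoothed program at time $t$, integrated against $P_z$. For a time interval $I$, let $T_I(z)$ be the ordered product of these matrices. Absolute values of matrices, and inequalities between them, are entrywise.

\begin{lemma}[One band switched off]
\label{lem:gap}
For all $B$ outside a set of probability at most $2^{-D}$, for every $1\le q\le s$, every interval $I\subseteq(0,n]$ and every $z\in\mathcal Z_q(\rho)$,
\[
 |T_I(\theta^{(q-1)}+z)|\le2\,T_I(\theta^{(q-1)}).
\]
\end{lemma}

\begin{proof}
Fix $q$ and all tables outside band $q$. The stochastic matrices $Q_I=T_I(\theta^{(q-1)})$ do not depend on the remaining tables. Fix also a starting time $t_0$ and state $m_0$, and write
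\[
 W_t^z(m)=T_{(t_0,t]}(\theta^{(q-1)}+z)(m_0,m),\qquad W_t^0(m)=Q_{(t_0,t]}(m_0,m).
\]
A \emph{violation} at $(t,m)$ means that $|W_t^z(m)|>2W_t^0(m)$ for some $z\in\mathcal Z_q(\rho)$. Let $\mathcal E$ be the event that there is a violation at $(t,m)$ and none at earlier times. We show that $\Prob(\mathcal E)<2^{-4D}$. A union bound over $q,t_0,m_0,t,m$ then proves the lemma, since $sn^22^{2D}2^{-4D}\le2^{-D}$.

Suppose $\Prob(\mathcal E)\ge2^{-4D}$. For each $B\in\mathcal E$, choose $z=z(B)$ and a phase $\omega(B)$ such that $\omega\,(W_t^z(m)-W_t^0(m))>W_t^0(m)$. For $t_0\le k<t$ we can write $W_k^z(m')=\phi_k(m',B)W_k^0(m')$ with $|\phi_k|\le2$. Define
\[
 X_k(m',\mathbf x)=\frac1{2\rho}\Bigl|\E_B\Bigl[\omega(B)\,\phi_{k-1}(m',B)\sum_\nu z_\nu(B)\chi_\nu(\mathbf x)\Bigm|\mathcal E\Bigr]\Bigr|\in[0,1].
\]
A term of row $j$ and level greater than $qw$ equals $\Psi_j$ times a sign that involves neither the tables nor the gate inputs of band $q$. Fix the other inputs and apply Lemma~\ref{lem:masking} to each of the $r$ rows. This gives $\E_{\mathbf x}X_k(m',\mathbf x)\le1/n$.

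Next, use the telescoping identity
\[
 W_t^z-W_t^0=\sum_{k=t_0+1}^tW_{k-1}^z\,\bigl(T_k(\theta^{(q-1)}+z)-Q_k\bigr)\,Q_{(k,t]} .
\]
Multiply its entry $m$ by $\omega(B)$, average over $\mathcal E$, and use $U\le2P_{\theta^{(q-1)}}$. We obtain
\begin{equation}
 W_t^0(m)<4\rho\,\E\Bigl[\mathbf 1\{m_t=m\}\sum_{k=t_0+1}^tX_k(m_{k-1},\mathbf x_k)\Bigr].
 \label{eq:gap-contradiction}
\end{equation}
Here $m_k$ is the state at time $k$ of the smoothed program, started from $m_0$ at time $t_0$ and run on examples from $P_{\theta^{(q-1)}}$.

Each $\mathbf x_k$ is uniform and independent of the past, and $e^x\le1+2x$ on $[0,1]$. Hence $\E\exp(\sum_kX_k)\le e^2$. Since $W_t^0(m)\ge2^{-3D}$, Jensen's inequality gives
\[
 \E\Bigl[\sum_kX_k\Bigm|m_t=m\Bigr]\le3D\ln2+2\le3D .
\]
The right side of \eqref{eq:gap-contradiction} is then at most $12\rho D\,W_t^0(m)=W_t^0(m)$, a contradiction.
\end{proof}

The next step is deterministic.

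\begin{lemma}[Restoring the bands]
\label{lem:scales}
Let $B$ satisfy the conclusion of Lemma~\ref{lem:gap}, and put $\rho_q=\rho\,(1-q/(2s))$. For every $0\le q\le s$, every interval $I\subseteq(0,n]$ of length at most $N^q$ and every $z\in\mathcal Z_q(\rho_q)$,
\[
 |T_I(\theta^{(q)}+z)|\le4\,T_I(\theta^{(q)}).
\]
\end{lemma}

\begin{proof}
For $q=0$, the claim follows from $|P_z|\le(1+\rho)U$. Assume it for $q-1$, and again write $Q_I=T_I(\theta^{(q-1)})$. Split $I$ into at most $N$ consecutive blocks $I_k$, each of length at most $N^{q-1}$. For $z\in\mathcal Z_q(\rho_q)$, define the matrix polynomials
\[
 H_k(\zeta)=T_{I_k}\bigl(\theta^{(q-1)}+\zeta(\theta^{(q)}-\theta^{(q-1)})+z\bigr).
\]
We have $64N\gamma\le\rho/(2s)$ for $N\ge N_0$. Thus, for $|\zeta|\le64N$, the perturbation of $\theta^{(q-1)}$ lies in $\mathcal Z_{q-1}(\rho_{q-1})$, and the induction hypothesis gives $|H_k(\zeta)|\le4Q_{I_k}$. Schwarz's lemma, applied to each entry of $H_k(\zeta)-H_k(0)$, yields
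\begin{equation}
 |H_k(1)-H_k(0)|\le\frac1{8N}\,Q_{I_k}.
 \label{eq:schwarz}
\end{equation}

Expand $T_I(\theta^{(q)}+z)=\prod_kH_k(1)$ by writing each factor as $H_k(0)$ plus the difference in \eqref{eq:schwarz}. A term with $i$ differences contains at most $i+1$ maximal runs of factors $H_k(0)$. Each run equals $T_{I'}(\theta^{(q-1)}+z)$ for an interval $I'$. Lemma~\ref{lem:gap} bounds it by $2Q_{I'}$, however many blocks it contains. Summing over the terms gives
\[
 |T_I(\theta^{(q)}+z)|\le2\Bigl(1+\frac1{4N}\Bigr)^NQ_I\le2e^{1/4}Q_I .
\]
For $z=0$ we have $H_k(0)=Q_{I_k}$, so \eqref{eq:schwarz} also gives
\[
 T_I(\theta^{(q)})\ge\Bigl(1-\frac1{8N}\Bigr)^NQ_I\ge\frac78\,Q_I .
\]
Since $2e^{1/4}\cdot8/7<4$, the induction closes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
Let $\widetilde p$ be the acceptance probability of the smoothed program, and put $\varphi(z)=\widetilde p(\theta^\circ+z)/\widetilde p(\theta^\circ)$. Since $n\le N^s$, Lemma~\ref{lem:scales} gives $|\varphi|\le4$ on $\mathcal Z_s(\rho/2)$. By Cauchy's estimate, $|\partial_{ji}\varphi|\le16/\rho$ on $\mathcal Z_s(\rho/4)$. The vector $z^\star=\theta-\theta^\circ$ lies in $\mathcal Z_s(\gamma)$. Schwarz's lemma along the complex line through $z^\star$ gives
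\[
 |\varphi(z^\star)-1|\le\frac{10\gamma}\rho\le\frac12,\qquad
 |\partial_{ji}\varphi(z^\star)-\partial_{ji}\varphi(0)|\le\kappa:=\frac{128\gamma}{\rho^2}=O(1/N).
\]

We now remove the smoothing. For each sequence of examples, it changes the acceptance probability by at most $n2^{-2D}$. At $\theta$ and $\theta^\circ$, the derivative $\partial_{ji}$ of the log-likelihood of the sequence is at most $2n$ in absolute value. With $\iota=5n^22^{-2D}$, it follows that
\[
 p(\theta)\ge\tfrac12p(\theta^\circ)-\iota,\qquad
 |\partial_{ji}p(\theta)|\le|\partial_{ji}p(\theta^\circ)|+\kappa\,p(\theta^\circ)+\iota .
\]
The first inequality proves the first claim. The second claim is trivial if $p$ vanishes identically. Otherwise put $x=|\partial_{ji}p(\theta)|/p(\theta)\le2n$. Then
\begin{align*}
 \frac{(\partial_{ji}p(\theta))^2}{p(\theta)}
 &=2x|\partial_{ji}p(\theta)|-x^2p(\theta)\\
 &\le2x\bigl(|\partial_{ji}p(\theta^\circ)|+\kappa\,p(\theta^\circ)\bigr)-\tfrac12x^2p(\theta^\circ)+8n^2\iota\\
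 &\le4\,\frac{(\partial_{ji}p(\theta^\circ))^2}{p(\theta^\circ)}+4\kappa^2p(\theta^\circ)+8n^2\iota .
\end{align*}
Finally, $4\kappa^2\le1/N$ and $8n^2\iota\le2^{-D}$ for $N\ge N_0$.
\end{proof}

\subsection{Completion of the proof of Proposition~\ref{prop:phase}}

Each $p_{m,R}$ is the acceptance probability of a program. This program stores the state of the machine and a position in $R$, takes the answers from $R$, and rejects at the first disagreement. There are at most $2^{10Sd}\le2^{D/3}$ pairs $(m,R)$. So Proposition~\ref{prop:comparison} holds for all of them at once, outside a set of tables of probability at most $2^{-2D/3}$.

Consider the experiment in which the first $e-1$ phases use the true law and phase $e$ uses $P_{\theta^\circ}$. Let $\Info^{e,\circ}_{ji}$ and $a_e^\circ$ be the corresponding versions of \eqref{eq:phase-information} and $a_e$, with $p_{m,R}$ and its derivative evaluated at $\theta^\circ$. Sum the inequalities of Proposition~\ref{prop:comparison} over the records. On the exceptional tables, use the bounds $4n^2$ for the information and $9Sd$ for the length of a record. This gives
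\begin{equation}
 \Info^e_{ji}\le4\,\Info^{e,\circ}_{ji}+\frac2N,\qquad a_e^\circ\le2a_e+1 .
 \label{eq:transfer}
\end{equation}

Under $P_{\theta^\circ}$, the mean $f_t^\circ$ of the label $y_t$ depends only on the gate input and on $\mathbf B_1,\ldots,\mathbf B_{sw}$. Make these tables public, together with the gate inputs and labels of the phase. Give Alice the vectors $\mathbf v$ of the phase. Give Bob the other tables, $\mathbf A$ and the earlier records. Given the public data, Alice's input is uniform and independent of Bob's, and Bob's tables are uniform. The derivative of the log-likelihood of the examples is
\[
 \Gamma_{ji}=\sum_{t=1}^nc_tG_{tj}V_{ti},\qquad c_t=\frac{y_t}{1+y_tf_t^\circ},\qquad|c_t|\le2,
\]
with $G_{tj}$ and $V_{ti}$ as before. Bob sends the starting state, and the two parties then produce the record. Bob sends at most $2S$ bits, and Alice sends $a_e^\circ$ bits on average. By Jensen's inequality, $\Info^{e,\circ}_{ji}$ is at most the second moment of the conditional expectation of $\Gamma_{ji}$ given the public data, the transcript and Bob's input.

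It remains to check the independence required by Lemma~\ref{lem:protocol} with $b=3S$. Say that a nonempty set of examples \emph{cancels} if, in every layer $\ell>sw$, each key occurs in it an even number of times. If no set of size at most $12S$ cancels, then every nonempty product of at most $12S$ distinct entries of $G$ has mean zero over Bob's tables. The entries are then $12S$-wise independent and uniform.

There are at least $8s$ layers with $\ell>sw$, and \eqref{eq:pairings} gives $\eta_k\le N^{-k/3}$ for $k\le12S$. The probability that some set of size at most $12S$ cancels is therefore at most
\[
 \sum_{k\ge2}\bigl(nN^{-8s/3}\bigr)^k\le2N^{-2s}.
\]
On this event we use the bound $4n$ on the conditional second moment of $\Gamma_{ji}$, which contributes at most $8ndN^{-2s}\le1$ to each row. Otherwise Lemma~\ref{lem:protocol} applies. Averaging over the public data gives
\[
 \sum_i\Info^{e,\circ}_{ji}\le C(d\,b_{je}+a_e^\circ+1),\qquad\sum_jb_{je}\le3S .
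\]
Together with \eqref{eq:transfer}, this proves Proposition~\ref{prop:phase} in regime (ii) and completes the proof of Theorem~\ref{thm:converse}.\qed

\end{document}
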